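# A Fixed-Point Proof That Ten Vectors Cannot Perform Phase Retrieval in $\mathbb{C}^4$

Claude

*Autonomous unpublished manuscript*

**Status:** a new proof of a known theorem. This note was written by an AI system and has not been refereed. No step of the lower-bound proof relies on machine computation.

## Abstract

We give a short proof of the theorem of Huang and Kim that no ten vectors perform phase retrieval in $\mathbb{C}^4$. The earlier proof embeds $\mathbb{CP}^3$ in $\mathbb{R}^9$ and computes characteristic classes of the normal bundle. Ours uses linear algebra and one textbook fact: every continuous map $\mathbb{CP}^2\to\mathbb{CP}^2$ has a fixed point. A formula for pairs of $2\times2$ Hermitian matrices would turn a phase-retrieving ten-vector family into a continuous map sending each line in $\mathbb{C}^3$ to an orthogonal line. Together with Vinzant's eleven-vector family, this recovers the exact minimum of eleven.

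## 1 Introduction

Vectors $a_1,\dots,a_m\in\mathbb{C}^d$ assign to a signal $y\in\mathbb{C}^d$ the intensities

$$\mathcal{M}_A(y)=\big(|a_1^*y|^2,\dots,|a_m^*y|^2\big).$$

We say that $A=(a_j)_{j=1}^m$ performs *phase retrieval* when these numbers determine every $y$ up to a scalar of modulus one, or equivalently, when they determine $yy^*$. The smallest size of such a family is written $m_{\mathbb{C}}(d)$.

Finkelstein's bound [4] gives $m_{\mathbb{C}}(4)\ge10$, as does the nonembedding method of Heinosaari, Mazzarella, and Wolf [6]. Vinzant [10] found eleven vectors that perform phase retrieval in $\mathbb{C}^4$. An argument excluding ten vectors appeared in a proof candidate curated by Kim [9] and in the paper of Huang and Kim [8]. It is the only earlier proof known to us. It passes to a Parseval frame, shows that the intensities embed $\mathbb{CP}^3$ smoothly in $\mathbb{R}^9$, and splits a trivial line off the normal bundle over a projective plane. The contradiction then comes from the Euler sequence, the Whitney formula, and the relations among Chern, Pontryagin, and Euler classes.

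From [8, 9] we take the idea of singling out one measurement vector and working over the projective plane of its orthogonal complement. The passage to Hermitian matrices is standard; see Bandeira, Cahill, Mixon, and Nelson [1, Lemma 9]. Formula (3.1) below is a matrix form of a classical quaternionic construction, credited in Section 3. The Lefschetz theorem has also entered the study of Hermitian subspaces in a different way: Causin and Pirola [2, Section 3] obtain real points on a determinantal variety from an odd Euler characteristic.

We reprove the following two statements.

**Theorem 1.1.** *Let $a_1,\dots,a_{10}$ be any vectors in $\mathbb{C}^4$, not necessarily distinct or nonzero. Then $(a_j)_{j=1}^{10}$ does not perform phase retrieval.*

**Corollary 1.2.** $m_{\mathbb{C}}(4)=11$.

The proof needs no frame normalization, differentiation, vector bundles, or characteristic classes. Algebraic topology enters once, through the fixed point property of $\mathbb{CP}^2$.

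## 2 Hermitian forms that vanish on a hyperplane

The Hermitian $d\times d$ matrices form a real vector space $\mathrm{Herm}(d)$ of dimension $d^2$. Put

$$K_A=\{Q\in\mathrm{Herm}(d): a_j^*Qa_j=0\text{ for all }j\}.$$

Since $a_j^*(yy^*-zz^*)a_j=|a_j^*y|^2-|a_j^*z|^2$, phase retrieval fails as soon as $K_A$ contains a nonzero matrix of the form $yy^*-zz^*$.

For a nonzero vector $x$, let $P_x=I-xx^*/\|x\|^2$ be the orthogonal projection onto $x^\perp$. It depends only on the line $[x]=\mathbb{C}x$.

**Lemma 2.1.** *If $Q\in\mathrm{Herm}(d)$ satisfies $P_\xi QP_\xi=0$ for some unit vector $\xi$, then $Q=yy^*-zz^*$ for some $y,z\in\mathbb{C}^d$.*

*Proof.* Expanding $P_\xi QP_\xi=0$ gives $Q=\xi w^*+w\xi^*$, where $w=Q\xi-\tfrac12(\xi^*Q\xi)\xi$. Take $y=(\xi+w)/\sqrt2$ and $z=(\xi-w)/\sqrt2$. $\square$

## 3 Pairs of Hermitian operators on a plane

For Hermitian operators $X$ and $Y$, define

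$$S(X,Y)=(\operatorname{tr}X)\,Y-(\operatorname{tr}Y)\,X+i(XY-YX). \tag{3.1}$$

This operator is Hermitian and traceless. The expression is real-bilinear and alternating, so for real $\alpha,\beta,\gamma,\delta$,

$$S(\alpha X+\beta Y,\ \gamma X+\delta Y)=(\alpha\delta-\beta\gamma)\,S(X,Y). \tag{3.2}$$

**Lemma 3.1.** *Let $X,Y$ be Hermitian operators on a two-dimensional complex inner product space. If they are linearly independent over $\mathbb{R}$, then $S(X,Y)$ has eigenvalues $\mu$ and $-\mu$ for some $\mu>0$.*

*Proof.* It suffices to show that $S(X,Y)\neq0$. By (3.2), we may replace $X,Y$ by any basis of their real span. This span contains a nonzero traceless operator, which we take as $X$. After scaling $X$, choosing an orthonormal eigenbasis for it, and subtracting a real multiple of $X$ from $Y$, we have

$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}r&\zeta\\ \bar\zeta&r\end{pmatrix},$$

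with $r\in\mathbb{R}$ and $\zeta\in\mathbb{C}$ not both zero. Then

$$S(X,Y)=2\begin{pmatrix}-r&i\zeta\\-i\bar\zeta&r\end{pmatrix}\neq0. \qquad\square$$

The origin of (3.1) is classical, although the proof does not depend on it. When the identity and the Pauli matrices are used to identify $X,Y$ with quaternions $p,q$, the operator $S(X,Y)$ becomes $2\operatorname{Im}(\bar pq)$. After normalization, this is one factor of the identification of the Grassmannian of oriented planes in $\mathbb{R}^4$ with $S^2\times S^2$. Hirzebruch and Hopf [7] used that identification to study plane fields on four-manifolds.

## 4 The fixed-point obstruction

We use the following standard fact.

**Fixed point property.** *Every continuous map $f:\mathbb{CP}^2\to\mathbb{CP}^2$ has a fixed point.*

Indeed, $H^*(\mathbb{CP}^2;\mathbb{Q})=\mathbb{Q}[u]/(u^3)$ with $u$ of degree two [5, Section 3.2]. If $f^*u=ku$, the Lefschetz number of $f$ is $1+k+k^2>0$. A continuous self-map of a finite simplicial complex with nonzero Lefschetz number has a fixed point [5, Theorem 2C.3].

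**Lemma 4.1** (Vanishing compression)**.** *For every real-linear map $B:\mathbb{C}^3\to\mathrm{Herm}(3)$, there is a nonzero $x\in\mathbb{C}^3$ such that $P_xB(x)P_x=0$.*

*Proof.* Suppose there is none. For a unit vector $x$, put

$$X_x=P_xB(x)P_x,\qquad Y_x=P_xB(ix)P_x,\qquad S_x=S(X_x,Y_x).$$

If $\alpha,\beta\in\mathbb{R}$ and $\lambda=\alpha+i\beta\ne0$, then

$$\alpha X_x+\beta Y_x=P_{\lambda x}B(\lambda x)P_{\lambda x}\neq0.$$

Thus $X_x$ and $Y_x$ are linearly independent over $\mathbb{R}$. Both annihilate $x$ and preserve the plane $x^\perp$. Lemma 3.1, applied on that plane, shows that $S_x$ has eigenvalues $\mu_x,0,-\mu_x$ with $\mu_x>0$, and that its $\mu_x$-eigenline lies in $x^\perp$.

Replacing $x$ by $e^{i\theta}x$ replaces the pair $(X_x,Y_x)$ by

$$(\cos\theta\,X_x+\sin\theta\,Y_x,\ -\sin\theta\,X_x+\cos\theta\,Y_x).$$

By (3.2), this leaves $S_x$ unchanged. We can therefore define

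$$f:\mathbb{CP}^2\longrightarrow\mathbb{CP}^2,\qquad f([x])=\text{the $\mu_x$-eigenline of }S_x.$$

This map is continuous, because the orthogonal projection onto that line is

$$\frac{S_x^2+\mu_xS_x}{2\mu_x^2},\qquad\text{where }\mu_x=\sqrt{\tfrac12\operatorname{tr}(S_x^2)}>0.$$

But $f([x])$ is always orthogonal to $[x]$, which contradicts the fixed point property. $\square$

**Proposition 4.2.** *Let $K\subset\mathrm{Herm}(4)$ be a real subspace of dimension at least six. Suppose that some nonzero $a\in\mathbb{C}^4$ satisfies $a^*Qa=0$ for all $Q\in K$. Then $K$ contains a nonzero matrix of the form $yy^*-zz^*$.*

*Proof.* After scaling $a$ and changing orthonormal coordinates, we may assume that $a=e_4$. Since $\mathbb{C}^3$ has real dimension six, there is an injective real-linear map $Q:\mathbb{C}^3\to K$. Write

$$Q(t)=\begin{pmatrix}B(t)&c(t)\\c(t)^*&0\end{pmatrix},$$

where $B:\mathbb{C}^3\to\mathrm{Herm}(3)$ and $c:\mathbb{C}^3\to\mathbb{C}^3$ are real-linear. We claim that for any two such real-linear maps there are unit vectors $t,x\in\mathbb{C}^3$ with

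$$P_xB(t)P_x=0,\qquad P_xc(t)=0. \tag{4.1}$$

If $c$ is invertible, take $x$ from Lemma 4.1 applied to $B\circ c^{-1}$, put $t=c^{-1}(x)$, and normalize both vectors. In general, $c+\frac1n\,\mathrm{id}$ is invertible for all large $n$, since $c$ has finitely many real eigenvalues. This gives unit vectors $t_n,x_n$ with

$$P_{x_n}B(t_n)P_{x_n}=0,\qquad P_{x_n}\big(c(t_n)+t_n/n\big)=0.$$

By compactness, a subsequence of $(t_n,x_n)$ converges to a pair of unit vectors satisfying (4.1). This proves the claim.

Now let $\xi=(x,0)\in\mathbb{C}^4$. Then $P_\xi=\operatorname{diag}(P_x,1)$, so

$$P_\xi Q(t)P_\xi=\begin{pmatrix}P_xB(t)P_x&P_xc(t)\\c(t)^*P_x&0\end{pmatrix}=0.$$

By Lemma 2.1, $Q(t)$ has the required form. It is nonzero because $Q$ is injective and $t\ne0$. $\square$

*Proof of Theorem 1.1.* If every $a_j$ is zero, all signals have the same intensities. Otherwise, let $a$ be a nonzero member of the family. The space $K_A$ has dimension at least $16-10=6$, and $a^*Qa=0$ for all $Q\in K_A$. Proposition 4.2 gives $0\ne yy^*-zz^*\in K_A$. Hence $\mathcal{M}_A(y)=\mathcal{M}_A(z)$ while $yy^*\ne zz^*$. $\square$

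*Proof of Corollary 1.2.* Any shorter family can be padded with zero vectors to length ten, so Theorem 1.1 excludes every size up to ten. By [10, Theorem 1], there is a family of eleven vectors that performs phase retrieval in $\mathbb{C}^4$. $\square$

## 5 Application to Hermitian measurement spaces

Causin [3, Theorem 3.5] showed that a real subspace of $\mathrm{Herm}(4)$ has dimension at most six if all its nonzero members have rank at least three. Proposition 4.2 rules out dimension six whenever the members have a common nonzero isotropic vector. In terms of measurements, only one of them needs to have rank one.

**Corollary 5.1.** *Let $W\subset\mathrm{Herm}(4)$ be a real subspace of dimension at most ten that contains a matrix of rank one. Then its Hilbert–Schmidt orthogonal complement $W^\perp$ contains a nonzero matrix $yy^*-zz^*$. In particular, the values $y^*My$ for $M\in W$ do not always determine $yy^*$.*

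*Proof.* The rank-one matrix has the form $\pm aa^*$ with $a\neq0$. Every $Q\in W^\perp$ satisfies $a^*Qa=\operatorname{tr}(aa^*Q)=0$, and $\dim W^\perp\ge6$. Apply Proposition 4.2. $\square$

This contains [9, Candidate Corollary 5.1], in which $W$ is spanned by ten rank-one matrices and contains $I$.

It also recovers the result of [8] that three orthonormal bases cannot distinguish all pure states in $\mathbb{C}^4$. The four rank-one projections of each basis sum to $I$, so the twelve projections span a space $W$ of dimension at most ten. Since $I\in W$, the vectors $y,z$ of Corollary 5.1 have the same nonzero norm. After normalization they represent distinct pure states with the same outcome probabilities in all three bases.
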